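# A Dimension Gap for the Optimal Points of Open Improvement Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the set of optimal points can be when the improvement set is an open, possibly nonconvex, cone of $\mathbb R^n$. If the cone lies in a half-space, the largest Hausdorff dimension is $n-1$. We prove that otherwise it is at most $n-1-\frac1{70(n-1)^2}$, however slightly the half-space condition fails. In this second case convex feasible sets give dimension at most $n-2$. Nevertheless, for $n\ge3$ and suitable explicit cones, there are fractal optimal sets whose dimensions approach $n-1-\frac1{n-1}$.

**Keywords** Vector optimization · Improvement sets · Optimal points · Hausdorff dimension · Entropy

**Mathematics Subject Classification** 90C29 · 90C26 · 28A78

## 1 Introduction

A decision maker who accepts losses in some criteria in return for gains in others may be led, through a sequence of improvements, back to the starting point. Such preferences cannot be described by a pointed convex cone. They can be described by improvement sets, which were introduced in [1] and extended to locally convex spaces in [2].

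Existence theorems for optimal points usually exclude these cycles by placing the improvement set $E$ in a half-space. This happens in [1], in the recent paper [3], and in Theorem 4.1 of Chicco and Rossi [4], where $\langle p,e\rangle>0$ on $E$ for some $p$ with positive components. Chicco and Rossi also look beyond this hypothesis. Their Remark 4.1(ii) gives an open cone for which a disc has no optimal point. Their Corollary 3.1 places the optimal points on the boundary of the feasible set whenever $E$ has distance zero from the origin. Their Theorem 4.6 treats trade-offs at a fixed rate $\alpha$.

These results suggest a question. When the half-space hypothesis fails, the optimal set may be empty, but *how large can it be?*

Optimal sets for improvement cones are weak antichains, so their Hausdorff dimension is at most $n-1$; see Engel et al. [5]. The same threshold appears in the study of the directions determined by a set [6]. To our knowledge, no better bound was available for the class of cones considered here.

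We show that there is a gap below $n-1$ which does not depend on the shape of the cone. If an open improvement cone contains $k$ vectors with sum zero, then every optimal set has dimension at most
$$n-1-\frac1{70(k-1)^2}.$$
One can take $k=n$ for every open improvement cone not contained in a half-space. For such cones, convex feasible sets and smooth optimal sets suggest the bound $n-2$. We prove this bound for $k=2$ and disprove it for $3\le k\le n$, where suitable cones have optimal sets with dimensions approaching $n-1-\frac1{k-1}$. The exact size of the gap for $k\ge3$ is not determined.

The main step is a bound for lattice sets without directed cycles. The closest result we know is that of Gowers and Long [7], who used acyclicity and induction on scales to obtain a power saving for 2-increasing sequences of triples. Our relation and our proof are different. We use entropy inequalities from [8–10] and condition on a Gaussian observation, in the spirit of Eldan's stochastic localization [11]. Passing from a finite configuration to a self-similar set, as our examples do, is a standard device; see [12] for forbidden angles.

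Section 2 collects definitions and known tools. Section 3 describes the cones that do not lie in a half-space. The gap is proved in Sect. 4, where we also discuss its hypotheses, and the fractal examples are built in Sect. 5. Sections 6 and 7 contain open questions and conclusions.

## 2 Definitions and Preliminary Results

Throughout, $n\ge2$, $\mathbf 1=(1,\dots,1)$, $\mathbb R^n_+$ is the nonnegative orthant and $E_+$ is its interior. The Euclidean norm is $|\cdot|$, the closed ball is $B(x,R)$, and $\#P$ is the cardinality of $P$. By $\dim$ we mean Hausdorff dimension, with $\dim\emptyset=0$.

**Definition 2.1** A set $E\subset\mathbb R^n$ is an *improvement set* iff $0\notin E$ and $E+\mathbb R^n_+=E$. It is an *improvement cone* iff, in addition, it is nonempty and $tE=E$ for every $t>0$. Convexity is not required.

**Definition 2.2** Let $E$ be an improvement set. The set of *$E$-optimal points* of $A\subset\mathbb R^n$ is
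$$O^E(A):=\{a\in A:(a+E)\cap A=\emptyset\}.$$
We put $\Delta(E):=\sup\{\dim O^E(A):A\subset\mathbb R^n\}$.

**Remark 2.1** The set $M=O^E(A)$ satisfies $(M-M)\cap E=\emptyset$. Conversely, every set $M$ with this property equals $O^E(M)$.

Every improvement cone contains $E_+$, by [4, Proposition 3.3]. Hence the next result applies to its optimal sets.

**Proposition 2.1** (see [5, Theorem 1.3]) *If $M\subset\mathbb R^n$ and $(M-M)\cap E_+=\emptyset$, then $\dim M\le n-1$.*

We write $\mathbb E$ for expectation, $H$ for Shannon entropy and $h$ for differential entropy, with natural logarithms. Their basic properties can be found in [13]. Differential entropy will be applied only to finite mixtures of nondegenerate Gaussian laws, for which it is finite. For such a real random variable $W$, the relative entropy with respect to the standard normal law is
$$D(W)=-h(W)+\tfrac12\log(2\pi)+\tfrac12\mathbb EW^2\ge0. \tag{1}$$

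Talagrand's transportation inequality has the following consequence.

**Proposition 2.2** (see [8]) *If $G$ is standard normal and $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $|\mathbb E\varphi(W)-\mathbb E\varphi(G)|\le\sqrt{2D(W)}$.*

We also need the geometric Brascamp–Lieb inequality, due to Ball and Barthe.

**Proposition 2.3** (see [9, 10]) *Let $\Pi_i$ be finitely many orthogonal projections of $\mathbb R^d$, and let $c_i>0$ satisfy $\sum_ic_i\Pi_i=\mathrm{Id}$. If $f_i$ is a probability density on the range of $\Pi_i$, then $\int\prod_if_i(\Pi_iy)^{c_i}\,dy\le1$. Consequently, a finite mixture $Y$ of nondegenerate Gaussian laws in $\mathbb R^d$ satisfies*
$$h(Y)\le\sum_ic_i\,h(\Pi_iY).$$

The second assertion follows from the first by Jensen's inequality, taking for $f_i$ the density of $\Pi_iY$.

## 3 Cyclic Cones and E-Optimal Points

**Definition 3.1** Let $k\ge2$. An improvement set is *$k$-cyclic* iff it contains $k$ vectors, not necessarily distinct, whose sum is zero. It is *cyclic* iff it is $k$-cyclic for some $k$.

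By splitting one vector into equal parts, we see that a $k$-cyclic cone is $k'$-cyclic for every $k'\ge k$.

**Proposition 3.1** *Let $E$ be a $k$-cyclic open improvement cone. There are linearly independent $w_1,\dots,w_j\in E$, with $2\le j\le\min\{k,n\}$, such that*
$$w_1+\dots+w_j=-\mathbf 1.$$
*In particular, $E$ is $n$-cyclic.*

*Proof* Let $z_1,\dots,z_k\in E$ have sum zero. For small $t>0$, the vectors $z_1-t\mathbf 1,z_2,\dots,z_k$ belong to $E$ and have sum $-t\mathbf 1$. By Carathéodory's theorem for cones, $-\mathbf 1$ is a positive combination of a linearly independent subfamily. Rescaling its members gives the $w_i$.

We have $j\ge2$, because $-\mathbf 1\in E$ would imply $0\in E$. Finally, $w_1+\mathbf 1,w_2,\dots,w_j$ belong to $E$ and have sum zero. □

**Proposition 3.2** *For an open improvement cone $E$, exactly one of the following cases occurs.*

(i) *There is $p\in\mathbb R^n$ with $\langle p,e\rangle>0$ for all $e\in E$. Then every nonempty compact set has an $E$-optimal point, and $\Delta(E)=n-1$.*

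(ii) *$E$ is cyclic. Then every nonzero linear functional takes negative, zero and positive values on $E$, and $O^E(B(0,1))=\emptyset$.*

*Proof* The convex hull of $E$ is open. If it contains $0$, then $E$ is cyclic. Otherwise, separation gives $p$. The two cases clearly exclude each other.

In case (i), a maximizer of $\langle p,\cdot\rangle$ on a set is optimal, and the hyperplane $p^\perp$ is its own optimal set. Proposition 2.1 then gives $\Delta(E)=n-1$.

In case (ii), let $p\ne0$. Among vectors of $E$ with sum zero, one has $\langle p,e\rangle\le0$. By openness, $\langle p,\cdot\rangle$ takes a negative value on $E$, and the same holds for $-p$. The value zero is also taken, since $E$ is connected: it contains the segment from each of its points to $\mathbf 1$.

Finally, let $a\in B(0,1)$. If $a\ne0$, choose $e\in E$ with $\langle a,e\rangle<0$; if $a=0$, choose any $e\in E$. Then $a+te\in B(0,1)$ for small $t>0$. □

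The next proposition explains why one might expect $\Delta(E)\le n-2$ in the cyclic case.

**Proposition 3.3** *Let $E$ be a cyclic open improvement cone and $A\subset\mathbb R^n$. Then $O^E(A)$ contains no nonempty $C^1$ hypersurface. If $A$ is convex, then $\dim O^E(A)\le n-2$.*

*Proof* By Proposition 3.2, a tangent hyperplane of a $C^1$ hypersurface contains some $e\in E$. Take a curve $c$ in the hypersurface with $c'(0)=e$. Then $c(t)-c(0)\in E$ for small $t>0$, which proves the first assertion.

Let $A$ be convex. We may assume that its affine hull has dimension $n-1$ or $n$. In the first case, the direction space of this hull meets $E$. Optimal points therefore lie on the relative boundary of $A$, which has dimension at most $n-2$.

In the second case, interior points are not optimal. Suppose that a boundary point $a$ has a unique supporting hyperplane, with outer normal $p$. Choose $e\in E$ with $\langle p,e\rangle<0$. Then $a+te$ is interior to $A$ for small $t>0$, so $a$ is not optimal. By the theorem of Anderson and Klee [14], the boundary points with more than one supporting hyperplane form a set of $\sigma$-finite $(n-2)$-dimensional Hausdorff measure. □

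## 4 Dimension of the Set of E-Optimal Points

Put
$$\gamma_2:=1,\qquad \gamma_k:=\frac1{70(k-1)^2}\quad(k\ge3).$$

We begin with a discrete problem in which the cone does not appear. This is what makes the gap independent of the cone.

Fix $k\ge2$ and let $d=k-1$. Let $v_1,\dots,v_k\in\mathbb R^d$ be unit vectors forming a regular simplex centred at the origin, so that
$$\sum_{i=1}^kv_i=0,\qquad \frac dk\sum_{i=1}^k\langle x,v_i\rangle^2=|x|^2\quad(x\in\mathbb R^d). \tag{2}$$
They generate a lattice $\Gamma$, and any $d$ of them form a basis of $\Gamma$. Let $\Pi_i$ be the orthogonal projection onto $v_i^\perp$. Then $\Pi_i\Gamma$ is a lattice of rank $d-1$.

**Definition 4.1** A finite set $P\subset\mathbb R^d$ is *acyclic* iff it has a strict total order $\prec$ such that $x\prec y$ whenever $x,y\in P$ and $y-x$ is a positive multiple of some $v_i$.

We shall prove that acyclic subsets of $\Gamma$ are sparse. The first lemma will be applied on each line parallel to one of the $v_i$.

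**Lemma 4.1** *Let $U$ and $S$ be real random variables with finitely many values. Assume that $|S|\le1$ and $S(U-a)=|U-a|$ for some $a\in\mathbb R$. Let $G$ be an independent standard normal variable, and put $r=\mathbb ES$ and $W=(\sqrt3\,U+G)/2$. Then*
$$\sqrt3\,\mathbb E(SU)\ge\sqrt{2/\pi}\,(1-r^2)-2\sqrt{2D(W)}.$$

*Proof* Let $J:=\inf_{c\in\mathbb R}(\mathbb E|G-c|+rc)$. Since $\mathbb E|G-c|\ge|c|$, we have $J\ge0$. Note that $\mathbb E(SU)=\mathbb E|U-a|+ra$.

Given $b\in\mathbb R$, put $c=(\sqrt3\,a+b)/2$. The triangle inequality and Proposition 2.2 give
$$\sqrt3\,\mathbb E(SU)+\mathbb E|G-b|+rb\ \ge\ 2\big(\mathbb E|W-c|+rc\big)\ \ge\ 2J-2\sqrt{2D(W)}.$$
Taking the infimum over $b$, we obtain $\sqrt3\,\mathbb E(SU)\ge J-2\sqrt{2D(W)}$.

It remains to prove $J\ge\sqrt{2/\pi}\,(1-r^2)$, and we may assume $|r|<1$. Choose $\beta$ with $\mathbb E\,\mathrm{sgn}(G-\beta)=r$. For every $c$,
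$$\mathbb E|G-c|+rc\ge\mathbb E\big[(G-c)\,\mathrm{sgn}(G-\beta)\big]+rc=\sqrt{2/\pi}\,\exp(-\beta^2/2).$$
Moreover, $r^2$ is the standard Gaussian measure of the square $[-|\beta|,|\beta|]^2$. This square contains the centred disc of radius $|\beta|$, whose measure is $1-\exp(-\beta^2/2)$. Hence $\exp(-\beta^2/2)\ge1-r^2$. □

Let $X$ be a random point of a nonempty finite set $P\subset\mathbb R^d$, with law $\mu$. Put $V(\mu)=\mathbb E|X-\mathbb EX|^2$. For $s>0$ define
$$
\begin{aligned}
F_s(\mu)&:=\frac dk\sum_{i=1}^kH(X\mid\Pi_iX)-\frac12H(X)-\frac s4V(\mu)\\
&=\Big(d-\frac12\Big)H(X)-\frac dk\sum_{i=1}^kH(\Pi_iX)-\frac s4V(\mu).
\end{aligned}\tag{3}
$$
This function is continuous on the simplex of laws on $P$. We denote its maximum by $m(s)$.

The last term in (3) penalizes laws that spread beyond the scale $s^{-1/2}$. The next lemma bounds the growth of $m$ when this scale doubles. Acyclicity is used only to obtain the negative term.

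**Lemma 4.2** *If $k\ge3$ and $P$ is nonempty and acyclic, then for every $s>0$*
$$m(s)\le m(4s)+\frac d2\log2-\frac1{32\pi d}.$$

*Proof* Replacing $P$ by $\sqrt s\,P$, we may assume $s=1$. Let $\mu$ maximize $F_1$, and let $X$ have law $\mu$. After a translation, $\mathbb EX=0$. Write $V=V(\mu)$.

Let $G$ be a standard Gaussian vector of $\mathbb R^d$, independent of $X$, and put
$$Y=\frac{\sqrt3\,X+G}2,\qquad U_i=\langle X,v_i\rangle,\qquad W_i=\langle Y,v_i\rangle.$$
Let $D_i$ be the relative entropy (1) of the conditional law of $W_i$ given $\Pi_iX$. Thus $D_i$ is a function of $\Pi_iX$. Set
$$\delta:=\frac dk\sum_i\mathbb ED_i.$$

*Step 1: a consequence of maximality.* Choose a median $x_0$ of $\mu$ for the order $\prec$, with $\mu(x_0)>0$. Define $g=-1$ before $x_0$ and $g=1$ after $x_0$. Each of these two sets has mass at most $1/2$, so we can choose $g(x_0)\in[-1,1]$ such that $\mathbb Eg(X)=0$. Put $r_i=\mathbb E[g(X)\mid\Pi_iX]$.

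For $|t|<1$, the measure $\mu_t=(1+tg)\mu$ is a probability law. Its image under $\Pi_i$ has density $1+tr_i$ with respect to the image of $\mu$. By the second line of (3) and maximality,
$$0\ge\frac{\mathrm d^2}{\mathrm dt^2}F_1(\mu_t)\Big|_{t=0}
=-\Big(d-\frac12\Big)\mathbb E\big[g(X)^2\big]+\frac dk\sum_i\mathbb Er_i^2+\frac12\big|\mathbb E[g(X)X]\big|^2.$$
Since $g^2\le1$, it follows that
$$\frac dk\sum_i\mathbb E(1-r_i^2)\ge\frac12. \tag{4}$$

*Step 2: a lower bound for $\delta$.* On a line parallel to $v_i$, the order $\prec$ agrees with the order of the coordinate $\langle\cdot,v_i\rangle$. Hence, given $\Pi_iX$, there is a number $a$ such that $g(X)(U_i-a)=|U_i-a|$. Lemma 4.1, applied conditionally, gives
$$\sqrt3\,\mathbb E[g(X)U_i\mid\Pi_iX]\ge\sqrt{2/\pi}\,(1-r_i^2)-2\sqrt{2D_i}.$$
Take expectations, sum over $i$ and multiply by $d/k$. The left-hand side becomes zero, because $\sum_iU_i=0$ by (2). By the Cauchy–Schwarz inequality, $\frac dk\sum_i\mathbb E\sqrt{D_i}\le\sqrt{d\delta}$. Using (4), we find $0\ge\frac12\sqrt{2/\pi}-2\sqrt{2d\delta}$, that is,
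$$\delta\ge\frac1{16\pi d}. \tag{5}$$

*Step 3: the information contained in $Y$.* Let $h_0=\frac12\log(2\pi)+\frac12-\log2$, the entropy of a normal variable with variance $1/4$. Define
$$I:=H(X)-H(X\mid Y),\qquad I_i:=H(X\mid\Pi_iX)-H(X\mid\Pi_iX,Y).$$
Given $\Pi_iX$, knowing $Y$ is equivalent to knowing $(W_i,\Pi_iG)$. Also, $\Pi_iG$ is independent of $(X,W_i)$. The symmetry of mutual information therefore yields
$$I=h(Y)-dh_0,\qquad I_i=h(W_i\mid\Pi_iX)-h_0. \tag{6}$$
Since $\Pi_iY$ is a function of $(\Pi_iX,\Pi_iG)$,
$$h(W_i\mid\Pi_iX)=h(W_i\mid\Pi_iX,\Pi_iG)\le h(W_i\mid\Pi_iY)=h(Y)-h(\Pi_iY).$$
By (2), $\frac dk\sum_i\Pi_i=(d-1)\mathrm{Id}$. Proposition 2.3 then gives $\frac dk\sum_ih(\Pi_iY)\ge(d-1)h(Y)$. Consequently,
$$\frac dk\sum_iI_i\le I. \tag{7}$$
On the other hand, $\mathbb E|Y|^2=(3V+d)/4$. From (1), (2) and (6) we obtain
$$\frac dk\sum_iI_i=d\log2+\frac12\big(\mathbb E|Y|^2-d\big)-\delta=d\log2+\frac38(V-d)-\delta. \tag{8}$$

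*Step 4: passing to the smaller scale.* Let $\mu_Y$ be the conditional law of $X$ given $Y$. Conditional expectation minimizes the mean square error, so
$$\mathbb EV(\mu_Y)\le\mathbb E\Big|X-\frac{\sqrt3}2Y\Big|^2=\frac{V+3d}{16}.$$
Each $\mu_Y$ is a law on $P$, and hence $F_4(\mu_Y)\le m(4)$. By the first line of (3), together with (7) and (8),
$$
\begin{aligned}
m(1)-m(4)&\le F_1(\mu)-\mathbb EF_4(\mu_Y)\\
&=\frac dk\sum_iI_i-\frac I2-\frac V4+\mathbb EV(\mu_Y)\\
&\le\frac d2\log2+\frac3{16}(V-d)-\frac\delta2-\frac V4+\frac{V+3d}{16}\\
&=\frac d2\log2-\frac\delta2.
\end{aligned}
$$
Inequality (5) completes the proof. □

**Theorem 4.1** *For every $k\ge2$ there is a constant $C_k$ such that every acyclic set $P\subset\Gamma$, contained in a ball of radius $R\ge1$, satisfies*
$$\#P\le C_kR^{\,k-1-\gamma_k}.$$

*Proof* If $k=2$, then $v_2=-v_1$ and $P$ has at most one point. Let $k\ge3$ and $P\ne\emptyset$. The terms $O(1)$ below are bounded in terms of $k$ only.

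For every law $\mu$ on $P$, formula (3) and Jensen's inequality give
$$F_1(\mu)\le d\Big(H(X)-\frac{V(\mu)}{4d}\Big)\le d\log\sum_{x\in\Gamma}\exp\Big(-\frac{|x-\mathbb EX|^2}{4d}\Big).$$
The last sum is a continuous $\Gamma$-periodic function of $\mathbb EX$, so it is bounded. Thus $m(1)\le O(1)$.

Let $j=\lceil\log_2R\rceil$. Applying Lemma 4.2 $j$ times, we get
$$m(4^{-j})\le\Big(\frac d2-\frac1{32\pi d\log2}\Big)\log R+O(1).$$
Now let $\mu$ be uniform on $P$. Then $V(\mu)\le R^2\le4^j$. Since $\Pi_i\Gamma$ is a lattice of rank $d-1$, we also have $H(\Pi_iX)\le(d-1)\log R+O(1)$. Therefore
$$m(4^{-j})\ge\Big(d-\frac12\Big)\log\#P-d(d-1)\log R-O(1).$$
As $d(d-1)+\frac d2=d(d-\frac12)$, the two estimates imply
$$\log\#P\le\Big(d-\frac1{(32\pi\log2)\,d\,(d-\frac12)}\Big)\log R+O(1).$$
The assertion follows, because $32\pi\log2<70$. □

We return to optimal points. If $E$ is an improvement cone and $\varepsilon>0$, then $\varepsilon\mathbf 1+E$ is an improvement set contained in $E$. Its optimal points are approximate solutions, and they include the $E$-optimal points. Our main theorem covers both kinds.

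**Theorem 4.2** *Let $E\subset\mathbb R^n$ be a $k$-cyclic open improvement cone. There is a constant $C$ such that, for all $A\subset\mathbb R^n$, $x\in\mathbb R^n$ and $0<\varepsilon\le R$, the set $O^{\varepsilon\mathbf 1+E}(A)\cap B(x,R)$ can be covered by at most*
$$C\,(R/\varepsilon)^{\,n-1-\gamma_k}$$
*balls of radius $\varepsilon$. In particular, $\Delta(E)\le n-1-\gamma_k$.*

*Proof* By translation and scaling, assume $x=0$ and $\varepsilon=1$. Put $M=O^{\mathbf 1+E}(A)\cap B(0,R)$.

The sequence $\gamma_k$ is decreasing. By Proposition 3.1, after decreasing $k$ if necessary, we may assume that $k\le n$ and that $-\mathbf 1=w_1+\dots+w_k$ with linearly independent $w_i\in E$. Complete these vectors to a basis $w_1,\dots,w_n$, and let $\mathcal L$ be the lattice it generates. Choose $\rho$ such that every point of $\mathbb R^n$ is within distance $\rho$ of $\mathcal L$.

The closed cone
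$$\Lambda:=\bigcup_{i=1}^k\{aw_i+b\mathbf 1:a,b\ge0\}$$
satisfies $\Lambda\setminus\{0\}\subset E$. Its intersection with the unit sphere is compact, and $E$ is an open cone. Hence there is $\eta>0$ such that
$$B(u,\eta|u|)\subset E\qquad\text{for all }u\in\Lambda\setminus\{0\}. \tag{9}$$

Let $K=2\rho+(2\rho+\sqrt n)/\eta$, and let $Q$ be a maximal subset of $M$ with mutual distances greater than $K$. For each $y\in Q$ choose $\hat y\in\mathcal L$ with $|y-\hat y|\le\rho$. If $y,z\in Q$ are distinct and $u=\hat z-\hat y$, then
$$|(z-y-\mathbf 1)-u|\le2\rho+\sqrt n<\eta|u|.$$
In particular, $u\ne0$. If $u\in\Lambda$, then (9) gives $z-y\in\mathbf 1+E$, which contradicts the optimality of $y$. Thus
$$\hat z-\hat y\notin\Lambda\qquad\text{for distinct }y,z\in Q. \tag{10}$$

Divide the points $\hat y$ into classes according to their last $n-k$ coordinates in the basis $(w_i)$. There are $O(R^{n-k})$ classes. Define the linear maps
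$$T\Big(\sum_{i=1}^nt_iw_i\Big)=\sum_{i=1}^kt_iv_i,\qquad \tau\Big(\sum_{i=1}^nt_iw_i\Big)=\sum_{i=1}^kt_i.$$
On the span of $w_1,\dots,w_k$, the kernel of $T$ is $\mathbb R\mathbf 1$. By (10), applied in both orders, $T$ is injective on each class.

Suppose that $\hat y,\hat z$ lie in the same class and $T\hat z-T\hat y=av_i$ with $a>0$. Then $\hat z-\hat y=aw_i+b\mathbf 1$ for some $b$, and (10) forces $b<0$. Hence
$$\tau(\hat z)-\tau(\hat y)=a-kb>0.$$
Order the class by $\tau$, breaking ties arbitrarily. This shows that its image under $T$ is an acyclic subset of $\Gamma$. The image lies in a ball of radius $O(R)$, so Theorem 4.1 gives
$$\#Q=O\big(R^{n-k}R^{k-1-\gamma_k}\big)=O\big(R^{n-1-\gamma_k}\big).$$

The balls of radius $K$ centred in $Q$ cover $M$, and each is covered by a bounded number of unit balls. This proves the covering estimate. Since $O^E(A)\subset O^{\varepsilon\mathbf 1+E}(A)$ for every $\varepsilon>0$, each bounded part of $O^E(A)$ has dimension at most $n-1-\gamma_k$. So does $O^E(A)$ itself. □

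Propositions 3.1 and 3.2 and Theorem 4.2 now give an existence criterion: one sufficiently large optimal set guarantees optimal points in every nonempty compact set.

**Corollary 4.1** *For an open improvement cone $E\subset\mathbb R^n$, the following are equivalent:*

1. *there is $p$ with $\langle p,e\rangle>0$ for all $e\in E$;*
2. *every nonempty compact set has an $E$-optimal point;*
3. *$\Delta(E)=n-1$;*
4. *some set $A$ satisfies $\dim O^E(A)>n-1-\gamma_n$.*

The equivalence of 1 and 2 is elementary. The new content is that 3, and even 4, implies them.

**Remark 4.1** (i) Under the hypotheses of Theorem 4.2, if $A\subset B(0,1)$ and $0<\varepsilon\le1$, then $O^{\varepsilon\mathbf 1+E}(A)$ has outer Lebesgue measure $O(\varepsilon^{1+\gamma_k})$, uniformly in $A$. In the half-space case the order $\varepsilon$ is attained by the set $\{x\in B(0,1):0\le\langle p,x\rangle\le\varepsilon\langle p,\mathbf 1\rangle\}$. This complements [4, Proposition 3.4], which places these points in a boundary layer of thickness $O(\varepsilon)$.

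(ii) Openness cannot be omitted. In $\mathbb R^3$, the set
$$E=\{x:x_1+x_2+x_3>0\}\cup\{(t,-t,0):t\ne0\}$$
is a 2-cyclic improvement cone. A subset of the plane $\mathbf 1^\perp$ is its own optimal set if it meets each line parallel to $(1,-1,0)$ at most once. Graphs of real functions can have dimension arbitrarily close to $2$ (see [15]). Hence $\Delta(E)=2$.

(iii) Only the shape of the improvement set near the origin is needed for the dimension bound. Let an improvement set $E'$ contain $E\cap B(0,\rho)$, where $\rho>0$ and $E$ is as in Theorem 4.2. Every subset of $O^{E'}(A)$ with diameter at most $\rho$ is its own $E$-optimal set. Therefore $\Delta(E')\le n-1-\gamma_k$.

(iv) For improvement sets that are not cones, a cycle alone is not enough. In $\mathbb R^2$, let
$$E'=E_+\cup\big((1,-2)+E_+\big)\cup\big((-2,1)+E_+\big).$$
This open improvement set contains $\pm(3/2,-3/2)$. Yet a short segment of the line $x_1+x_2=0$ is its own optimal set.

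## 5 A Family of Cones with Fractal Optimal Sets

For $\alpha>0$, let
$$\psi_\alpha(x):=\max_ix_i+\alpha\min_ix_i,\qquad E_\alpha:=\{x\in\mathbb R^n:\psi_\alpha(x)>0\}.$$
This is a rule of Hurwicz type: a change involving losses is an improvement iff its largest gain exceeds $\alpha$ times its largest loss. Each $E_\alpha$ is an open improvement cone and a finite union of open polyhedral cones. It satisfies the hypothesis of [4, Theorem 4.6], and it decreases as $\alpha$ increases.

The inequality $\sum_ix_i\ge\psi_{n-1}(x)$ shows that $\langle\mathbf 1,\cdot\rangle$ is positive on $E_\alpha$ when $\alpha\ge n-1$. When $\alpha<n-1$, the cone contains the $n$ distinct permutations of $(n-1,-1,\dots,-1)$, so it is $n$-cyclic.

**Theorem 5.1** *Let $n\ge3$, and let $q_1,\dots,q_n\ge n$ be pairwise coprime integers. Let $N$ be a positive integer not exceeding the product of any $n-1$ of them. There is a compact set $A\subset\mathbb R^n$ with*
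$$\dim A=\frac{\sum_{i=1}^n\log\lceil N/q_i\rceil}{\log(3N)}$$
*such that $O^{E_\alpha}(A)=A$ for every $\alpha\ge n-1-\frac1{6N}$.*

*Proof* Let $Z_i$ be the set of multiples of $q_i$ in $\{0,\dots,N-1\}$, and put
$$M:=\Big\{\sum_{l=0}^\infty(3N)^{-l}z^{(l)}:\ z^{(l)}\in Z_1\times\dots\times Z_n\Big\}.$$
This compact set is the disjoint union of $\prod_i\lceil N/q_i\rceil$ copies of itself with ratio $1/(3N)$. It therefore has the stated dimension [15, Theorem 9.3].

By considering the first index at which two expansions differ, we see that every nonzero vector of $M-M$ is a positive multiple of some $x=z+r$, where
$$z\in\mathbb Z^n\setminus\{0\},\qquad q_j\mid z_j,\qquad |z_j|\le N-1,\qquad |r_j|\le\frac{N-1}{3N-1}<\frac13. \tag{11}$$

Put $\theta=1/(6N)$. It suffices to treat $\alpha=n-1-\theta$. Write $\bar x=\frac1n\sum_jx_j$ and $x_{\min}=\min_jx_j$, and define
$$Lx:=x-\frac{n+\theta}{n-\theta}\,\bar x\,\mathbf 1,\qquad A:=L(M).$$
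The linear map $L$ fixes $\mathbf 1^\perp$ and sends $\mathbf 1$ to a nonzero multiple of itself. It is thus invertible, and $\dim A=\dim M$.

Let $x$ be as in (11), and let $x_i$ be a largest coordinate of $x$. Since $1+\alpha=n-\theta$,
$$\psi_\alpha(Lx)=\psi_\alpha(x)-(n+\theta)\bar x=-\sum_{j\ne i}(x_j-x_{\min})-\theta\,(\bar x+x_{\min}). \tag{12}$$
We show that this number is negative.

Suppose first that the integers $z_j$, $j\ne i$, are not all equal. Then the sum in (12) exceeds $1/3$, whereas $\theta|\bar x+x_{\min}|<2N\theta=1/3$.

Suppose next that they are all equal. Their common value is divisible by $\prod_{j\ne i}q_j\ge N$, so it is zero. Then $z_i\ne0$. Since $x_i$ is a largest coordinate, $z_i$ is positive, and therefore $z_i\ge q_i\ge n$. It follows that $\bar x>2/3$ and $x_{\min}>-1/3$. Again (12) is negative.

Hence $(A-A)\cap E_\alpha=\emptyset$, and Remark 2.1 applies. □

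**Example 5.1** Take $n=3$, $(q_1,q_2,q_3)=(5,6,7)$ and $N=30$. For $2-\frac1{180}\le\alpha<2$, Theorems 5.1 and 4.2 give
$$1.11<\frac{\log150}{\log90}\le\Delta(E_\alpha)\le2-\frac1{280}.$$
For these cones a closed ball has no optimal point, and the optimal set of a convex set has dimension at most $1$. A linear image of a product of three Cantor sets has a larger optimal dimension than any convex set.

**Corollary 5.1** *Let $n\ge3$. Then $\Delta(E_\alpha)=n-1$ for $\alpha\ge n-1$, whereas*
$$n-1-\frac1{n-1}\ \le\ \lim_{\alpha\uparrow n-1}\Delta(E_\alpha)\ \le\ n-1-\frac1{70(n-1)^2}.$$
*In particular, $\Delta(E_\alpha)$ jumps at $\alpha=n-1$, and it is not an integer when $\alpha<n-1$ is close enough to $n-1$.*

*Proof* The limit exists by monotonicity. In view of Proposition 3.2 and Theorem 4.2, only its lower bound remains to be proved.

For an integer $t\ge1$, put $q_i=1+it\,n!$ and $N=q_1^{n-1}$. A prime dividing $q_i$ and $q_j$, with $i<j$, would divide $jq_i-iq_j=j-i$. It would then divide $n!$, which is impossible because $q_i\equiv1\pmod{n!}$. Thus Theorem 5.1 applies.

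Since $q_1\le q_i\le nq_1$, the dimension given by that theorem tends, as $t\to\infty$, to
$$\frac{n(n-2)}{n-1}=n-1-\frac1{n-1}.\qquad\square$$

The last result shows that the gap is controlled by the length of the cycle, uniformly in the number of criteria.

**Corollary 5.2** *For $2\le k\le n$, let $\Delta_{n,k}$ be the supremum of $\Delta(E)$ over all $k$-cyclic open improvement cones of $\mathbb R^n$. Then $\Delta_{n,2}=n-2$, and*
$$\frac1{70(k-1)^2}\ \le\ n-1-\Delta_{n,k}\ \le\ \frac1{k-1}\qquad(3\le k\le n).$$

*Proof* Theorem 4.2 bounds $\Delta_{n,k}$ from above. For the other direction, take $E_\alpha\subset\mathbb R^k$ with $\alpha<k-1$. Then $E_\alpha\times\mathbb R^{n-k}$ is a $k$-cyclic open improvement cone.

If $A\subset\mathbb R^k$ is nonempty and is its own $E_\alpha$-optimal set, then $A\times[0,1]^{n-k}$ is its own optimal set for the product cone. Its dimension is at least $\dim A+n-k$. For $k=2$, take a singleton as $A$. For $k\ge3$, use the sets in the proof of Corollary 5.1. □

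**Remark 5.1** The examples are compatible with free disposal. If $A$ is the set of Theorem 5.1, then $A-\mathbb R^n_+$ is closed and upper-bounded, and its optimal set contains $A$. Indeed, if $a+e=a'-u$ with $a,a'\in A$, $e\in E_\alpha$ and $u\in\mathbb R^n_+$, then $a'-a=e+u\in E_\alpha$, which is impossible.

## 6 Perspectives

The exact value of $\Delta_{n,k}$ remains open for $k\ge3$. In the first case, our bounds are $3/2\le\Delta_{3,3}\le2-1/280$. We have not optimized the constant $70$. It would be more interesting to decide whether the gap has order $1/k$, order $1/k^2$, or an intermediate one.

A second problem is to compute $\Delta(E_\alpha)$ for some $\alpha$ at which it is not an integer, and to decide whether this function has further jumps in that range.

## 7 Conclusions

For open improvement cones, the half-space condition that guarantees optimal points in all nonempty compact sets also governs how large an optimal set can be. When it holds, the largest dimension is $n-1$. When it fails, the dimension drops by at least a positive amount depending only on $n$. With two criteria the drop is a whole unit. With three or more criteria it can be smaller, and fractal optimal sets can then exceed in dimension all those arising from convex feasible sets.

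## References

1. Chicco, M., Mignanego, F., Pusillo, L., Tijs, S.: Vector optimization problems via improvement sets. J. Optim. Theory Appl. **150**, 516–529 (2011)
2. Gutiérrez, C., Jiménez, B., Novo, V.: Improvement sets and vector optimization. Eur. J. Oper. Res. **223**, 304–311 (2012)
3. Han, Y.: Existence of optimal points with respect to improvement sets without compactness assumptions. arXiv:2612.31950 (2026)
4. Chicco, M., Rossi, A.: Existence of optimal points via improvement sets. J. Optim. Theory Appl. (2015). DOI 10.1007/s10957-015-0744-6
5. Engel, K., Mitsis, T., Pelekis, C., Reiher, C.: Projection inequalities for antichains. Isr. J. Math. **238**, 61–90 (2020). arXiv:1812.06496
6. Iosevich, A., Mourgoglou, M., Senger, S.: On sets of directions determined by subsets of $\mathbb R^d$. J. Anal. Math. **116**, 355–369 (2012)
7. Gowers, W.T., Long, J.: The length of an $s$-increasing sequence of $r$-tuples. Comb. Probab. Comput. **30**, 686–721 (2021)
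8. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. **6**, 587–600 (1996)
9. Bennett, J., Carbery, A., Christ, M., Tao, T.: The Brascamp–Lieb inequalities: finiteness, structure and extremals. Geom. Funct. Anal. **17**, 1343–1415 (2008)
10. Carlen, E.A., Cordero-Erausquin, D.: Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. Geom. Funct. Anal. **19**, 373–405 (2009)
11. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. **23**, 532–569 (2013)
12. Harangi, V., Keleti, T., Kiss, G., Maga, P., Máthé, A., Mattila, P., Strenner, B.: How large dimension guarantees a given angle? Monatsh. Math. **171**, 169–187 (2013)
13. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley, Hoboken (2006)
14. Anderson, R.D., Klee, V.L.: Convex functions and upper semi-continuous collections. Duke Math. J. **19**, 349–357 (1952)
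15. Falconer, K.: Fractal Geometry: Mathematical Foundations and Applications, 2nd edn. Wiley, Chichester (2003)
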